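# Two-Sided Failure Thresholds for Decentralized Networked Controllers with a Shared Remote Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ linear plants, each with a local controller, that share the input of one remote controller. Each plant is joined to the remote controller by a link that carries neither the plant's state nor the remote input when it fails. The link states are i.i.d. over time, and the remote controller knows them when it acts. With perfect links, identical plants that cannot be stabilized locally cannot be stabilized at all. We show that link failures can remove this obstruction, and we determine exactly when. Identical plants admit a finite average quadratic cost if and only if one such plant does over a single link with arrival probability $\kappa$, where $\kappa$ depends only on the law of the link states. For $N\ge2$ independent links with failure probability $p$,
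$$\kappa=\min\Big\{\frac{1-p^N}{N},\ \frac{1-p^N-(1-p)^N}{N-1}\Big\}.$$
The admissible values of $p$ therefore form an open interval, possibly empty, that never contains $0$. For non-identical plants and a scalar remote input, we give the best possible condition in terms of the plants' individual thresholds. We also give an asymptotically exact threshold for many weakly unstable plants over independent, equally reliable links. When the remote controller can broadcast what it receives, we find the optimal decentralized strategies.

## I. Introduction

In many networked control systems, a remote controller applies a single input to a collection of plants, and each plant also has a local controller of limited authority. Ouyang, Asghari and Nayyar [1] solved the infinite horizon problem for such a decentralized networked control system (DNCS) with unreliable uplinks. They showed that the optimal cost is finite exactly when each link failure probability is below a threshold set by the locally unreachable modes of its plant. The finite horizon problem is treated in [2], [3], the two-controller case in [4], and a finite horizon problem with multiplicative noise in [5].

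The results of [1] assume that the overall system is stabilizable, and this excludes a natural case. Suppose two plants are identical and have an unstable mode that their local controllers cannot reach. The shared input moves both copies of the mode equally, so their difference diverges under every strategy.

In [1] the remote input always reaches every plant. Suppose instead that a failed link also blocks the remote input. A failure then deprives one plant of control, but it also lets the remote controller treat two plants differently. We ask which effect prevails: *can unreliable links make the system stabilizable, and how unreliable must they be?*

Critical arrival probabilities for one plant and one link are classical [6]–[8]. Capacity conditions are known when several inputs each have their own channel [9]. Here one input is split over $N$ links. The theory of Markov jump linear systems [10] gives a numerical test for the centralized version of this problem, with one mode for each of the $2^N$ link patterns, but no explicit threshold. The idea that randomness lets one signal steer many agents appears in broadcast control [11], [12]. To our knowledge, the thresholds below are new.

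### A. Contributions of the Paper

1. For identical plants and any link law that is i.i.d. over time, we reduce the $N$-plant problem exactly to a one-plant problem with arrival probability $\kappa$. We compute $\kappa$ in closed form for independent links with arbitrary failure probabilities (Theorem 1). For $N\ge 2$ equally reliable links, the most favorable failure probability is asymptotic to $(\ln N)/N$.
2. For non-identical plants and a scalar remote input, we give a sufficient condition for finite cost. It is also necessary when the locally unreachable unstable spectra are nested, and it cannot be weakened using only the individual thresholds (Theorem 2).
3. Consider a scalar remote input, independent links with a common failure probability in $(0,1)$, and strictly unstable plants whose instability is of order $1/N$. We show that one explicit number decides whether the cost is finite, outside a margin that vanishes as $N\to\infty$ (Theorem 3).
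4. Under the information structure of [1], we find the optimal strategies for arbitrary plants (Lemma 3). Our finiteness conditions also hold with no downlink, and with centralized information (Lemma 4).

### B. Organization

Section II fixes notation and Section III formulates the problem. Section IV gives two lemmas on systems with a random input matrix. Section V derives the optimal strategies and treats identical plants, and Section VI treats non-identical plants. Sections VII and VIII contain a discussion and the conclusion. The main proofs are in the Appendices.

## II. Preliminaries

### A. Notations

We write $P\succeq0$ and $P\succ0$ for positive semi-definite (PSD) and positive definite matrices, and $|x|_P^2=x^\top Px$. The spectral radius is $\rho(\cdot)$, and $[P]_{n,n}$ is the $n$th diagonal block of $P$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\mathbf 1=\sum_ne_n$. The orthogonal projector onto the range of $D$ is $\operatorname{Proj}(D)$. A subspace $V\subset\mathbb R^N$ is *proper* if $V\ne\mathbb R^N$, so $\{0\}$ is proper.

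### B. Operator Definitions

As in [1], let
$$\Psi(P,R,A,B)=-(R+B^\top PB)^{-1}B^\top PA,$$
$$\Omega(P,Q,R,A,B)=Q+A^\top PA+A^\top PB\,\Psi(P,R,A,B).$$
The minimum of $|x|_Q^2+|u|_R^2+|Ax+Bu|_P^2$ over $u$ is $|x|^2_\Omega$, attained at $u=\Psi x$.

We also use $\Pi_B(P)=PB(B^\top PB)^+B^\top P$, where $^+$ denotes the pseudoinverse. It satisfies
$$\min_u|x+Bu|_P^2=|x|^2_{P-\Pi_B(P)},\qquad \Pi_B(F^\top F)=F^\top\operatorname{Proj}(FB)F. \tag{1}$$
The second identity gives $\Pi_{D\otimes B}(S\otimes P)=\Pi_D(S)\otimes\Pi_B(P)$.

## III. System Model and Problem Formulation

There are $N$ plants, local controllers $C^1,\dots,C^N$, and a remote controller $C^0$. Plant $n$ evolves as
$$X^n_{t+1}=A^{nn}X^n_t+B^{nn}U^n_t+\Gamma^n_tB^{n0}U^0_t+W^n_t,\qquad X_0^n=0. \tag{2}$$
The noises $W_t^n$ are independent over $n$ and $t$, with zero mean and identity covariance. We stack (2) as $X_{t+1}=AX_t+B(\Gamma_t)U_t+W_t$. The factor $\Gamma^n_t$ is the only change from the dynamics in [1].

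### A. Communication Model

The link states $\Gamma_t=(\Gamma^1_t,\dots,\Gamma_t^N)\in\{0,1\}^N$ are i.i.d. over time and independent of the noises. We write $\Gamma$ for a generic copy. Its coordinates may be dependent, and $p_n=\mathbb P(\Gamma^n=0)$.

Before acting, $C^0$ receives $Z^n_t=X^n_t$ if $\Gamma^n_t=1$ and $Z^n_t=\emptyset$ otherwise. It therefore knows which plants its input will reach.

### B. Information Structure and Cost

As in [1], $C^0$ broadcasts what it receives over a perfect downlink. The controllers' information is
$$H^0_t=\{Z^{1:N}_{0:t},U^0_{0:t-1}\},\qquad H^n_t=H^0_t\cup\{X^n_{0:t},U^n_{0:t-1}\}.$$
A strategy $g$ chooses each $U^n_t$ as a measurable function of $H^n_t$. The stage cost is $c_t=|X_t|_Q^2+|U_t|_R^2$, with $Q\succeq0$ and $R\succ0$. Let $J_T(g)=\mathbb E^g\sum_{t=0}^Tc_t$.

### C. Problem Formulation

**Problem 1.** Find $J^*=\inf_g\limsup_{T\to\infty}J_T(g)/(T+1)$ and a strategy that attains it.

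**Assumption 1.** $(A,Q^{1/2})$ is detectable, and each $(A^{nn},[B^{n0},B^{nn}])$ is stabilizable.

Unlike [1], we do not require $(A,B(\mathbf 1))$ to be stabilizable.

Let $\mathcal S^n$ be the sum of the reachable subspace of $(A^{nn},B^{nn})$ and the stable subspace of $A^{nn}$. The *residual plant* $(A_n,B_n)$ is the pair induced by $(A^{nn},B^{n0})$ on the quotient by $\mathcal S^n$. Its eigenvalues have modulus at least one, and it is reachable by Assumption 1. Define
$$A_r=\operatorname{diag}(A_1,\dots,A_N),\qquad B_r(\Gamma)=[\Gamma^1B_1^\top,\dots,\Gamma^NB_N^\top]^\top .$$
Residual plants of dimension zero drop out of this pair, so we assume there are none.

## IV. Systems with a Random Input Matrix

Let $A$ be a square matrix and $B$ a random matrix with finitely many values. For $P\succeq0$ define
$$\mathcal F(P)=A^\top\big(P-\mathbb E\,\Pi_B(P)\big)A,\qquad\text{so that}\qquad |x|^2_{\mathcal F(P)}=\mathbb E\min_u|Ax+Bu|_P^2. \tag{3}$$

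**Definition 1.** The pair $(A,B)$ is *stochastically stabilizable* (SS) if $\mathcal F(P)\prec P$ for some $P\succ0$. An *obstruction* is a nonzero $P\succeq0$ with $\mathcal F(P)\succeq P$.

The following alternative is of a standard type.

**Lemma 1.** A pair is SS if and only if it has no obstruction.

*Proof.* See Appendix A.

Consider one residual plant whose input arrives with probability $q$. Its operator is
$$\mathcal F^n_q(P)=A_n^\top\big(P-q\,\Pi_{B_n}(P)\big)A_n.$$
The set of $q\in[0,1]$ for which it is SS is relatively open and upward closed. It contains $1$ and excludes $0$. It therefore has the form $(\theta_n,1]$, and we call $\theta_n$ the *critical arrival probability*. It is known [6]–[8] that
$$\theta_n=1-|\det A_n|^{-2}\quad\text{for a scalar input}, \tag{4}$$
and that $\theta_n=1-\rho(A_n)^{-2}$ when $B_n$ is invertible.

The next lemma is a form of the radial isotropy theorems of Barthe [13] and Forster [14]; see [15] for subspaces of higher dimension and [16] for a survey. We derive it from Lemma 1.

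**Lemma 2.** Let $D_1,\dots,D_m$ be matrices with $N$ rows, let $w_1,\dots,w_m,k\ge0$, and put $\Pi(S)=\sum_lw_l\Pi_{D_l}(S)$. Call a proper subspace $V$ *deficient* if
$$\sum_lw_l\dim\big((\operatorname{range}D_l+V)/V\big)\le k\operatorname{codim}V.$$

1. If no subspace is deficient, then $\Pi(S)\succ kS$ for some $S\succ0$.
2. If some subspace is deficient, then $\Pi(S)\preceq kS$ for some nonzero $S\succeq0$.

*Proof.* See Appendix B.

## V. Infinite Horizon Optimal Control

We address three questions.

- **(Q1)** Which strategies are optimal, and what determines whether $J^*$ is finite?
- **(Q2)** When is $J^*$ finite for identical plants?
- **(Q3)** What does this condition become for independent links?

### A. Answering Q1

Starting from $P_0=0$ and $\Lambda^n_0=0$, define
$$P_{k+1}=\mathbb E\,\Omega(P_k,Q,R,A,B(\Gamma)), \tag{5}$$
$$\Lambda^n_{k+1}=\mathbb E\Big[\Gamma^n\big[\Omega(P_k,Q,R,A,B(\Gamma))\big]_{n,n}\Big]+p_n\,\Omega(\Lambda^n_k,Q^{nn},R^{nn},A^{nn},B^{nn}). \tag{6}$$
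These sequences are nondecreasing because $\Omega$ is monotone. If they are bounded, let $P_*$ and $\Lambda^n_*$ be their limits, and put
$$K^0(\gamma)=\Psi(P_*,R,A,B(\gamma)),\qquad K^n=\Psi(\Lambda^n_*,R^{nn},A^{nn},B^{nn}).$$
Consider the strategy
$$U_t=K^0(\Gamma_t)\hat X_t+\operatorname{vec}\big(0,\ K^1(X^1_t-\hat X^1_t),\ \dots,\ K^N(X^N_t-\hat X^N_t)\big). \tag{7}$$
Here $\hat X_0=0$. If $\Gamma^n_{t+1}=1$, then $\hat X^n_{t+1}=X^n_{t+1}$. Otherwise $\hat X^n_{t+1}$ is the $n$th block of $(A+B(\Gamma_t)K^0(\Gamma_t))\hat X_t$.

**Lemma 3.** We have $\min_gJ_T(g)=\sum_{k=0}^T\sum_n\operatorname{tr}\Lambda^n_k$. If (5)–(6) are bounded, then (7) is optimal for Problem 1 and $J^*=\sum_n\operatorname{tr}\Lambda^n_*$. If $(A,Q^{1/2})$ is also detectable, then $\sup_t\mathbb E|X_t|^2<\infty$ under (7).

*Proof.* See Appendix C.

**Lemma 4.** Under Assumption 1, the following are equivalent.

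- (a) $J^*<\infty$.
- (b) The recursions (5)–(6) are bounded.
- (c) The pair $(A_r,B_r(\Gamma))$ is SS.

Condition (c) remains necessary and sufficient for finite cost if every controller observes $(X_{0:t},\Gamma_{0:t})$. The same is true if there is no downlink and $C^n$ observes only $X^n_{0:t}$.

*Proof.* See Appendix D.

### B. Answering Q2

Define the *effective arrival probability* of the links by
$$\kappa=\min_{V\text{ proper}}\frac{\mathbb P(\Gamma\notin V)}{\operatorname{codim}V}. \tag{8}$$
To interpret it, note that $V$ determines $\operatorname{codim}V$ linear combinations of the plants. These combinations receive an input only when $\Gamma\notin V$, and they must share that input.

**Lemma 5.** Suppose all residual plants equal $(A_1,B_1)$. Then $(A_r,B_r(\Gamma))$ is SS if and only if $\kappa>\theta_1$.

*Proof.* Here $A_r=I\otimes A_1$ and $B_r(\Gamma)=\Gamma\otimes B_1$. With $\Pi(S)=\mathbb E\,\Pi_\Gamma(S)$,
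$$\mathcal F(S\otimes P)=S\otimes\mathcal F^1_k(P)-\big(\Pi(S)-kS\big)\otimes A_1^\top\Pi_{B_1}(P)A_1 .$$
If $\kappa>\theta_1$, take $k\in(\theta_1,\kappa)$. Lemma 2 gives $S\succ0$ with $\Pi(S)\succ kS$, and there is $P\succ0$ with $\mathcal F_k^1(P)\prec P$. Hence $\mathcal F(S\otimes P)\prec S\otimes P$.

If $\kappa\le\theta_1$, take $k=\kappa$. Lemma 2 gives a nonzero $S\succeq0$ with $\Pi(S)\preceq kS$, and Lemma 1 gives an obstruction $P$ for $\mathcal F^1_k$. Then $S\otimes P$ is an obstruction. ∎

### C. Answering Q3

For independent links, only $O(N^2)$ subspaces matter in (8). In each of them, the worst links are all down and the best links all agree.

**Lemma 6.** Let the links be independent, with $p_1\ge\dots\ge p_N$. Put $a_j=\prod_{n>N-j}p_n+\prod_{n>N-j}(1-p_n)$. Then
$$\kappa=\min\Big\{\frac{1-p_1\cdots p_N}{N},\ \min_{\substack{i\ge0,\ j\ge1\\2\le i+j\le N}}\frac{1-p_1\cdots p_i\,a_j}{i+j-1}\Big\}. \tag{9}$$
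If $N\ge2$ and all $p_n=p$, then
$$\kappa=\min\Big\{\frac{1-p^N}{N},\ \frac{1-p^N-(1-p)^N}{N-1}\Big\}. \tag{10}$$

*Proof.* See Appendix E.

### D. Summary of the Results for Identical Plants

**Theorem 1.** Suppose Assumption 1 holds and the residual plants are identical, with critical arrival probability $\theta$.

1. Problem 1 has finite optimal cost if and only if $\kappa>\theta$. For independent links, $\kappa$ is given by (9).
2. If $\kappa>\theta$, then (7) is optimal and keeps the state mean square stable.

*Proof.* Combine Lemmas 3–6. ∎

**Corollary 1.** In Theorem 1, let $N\ge2$ and let the links be independent with failure probability $p$. The values of $p$ with $J^*<\infty$ form an open subinterval of $(0,1)$. It is nonempty if and only if $N\theta<1-p_*^N$, where $p_*$ is the unique root in $(0,1/2)$ of $N(1-p)^N=1-p^N$. The value $p_*$ maximizes $\kappa$, and $p_*\sim(\ln N)/N$.

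*Proof.* The function (10) is concave and vanishes at $0$ and $1$. For $p<1$, its first term is the smaller one exactly when $N(1-p)^{N-1}\le1+p+\dots+p^{N-1}$, that is, when $p\ge p_*$. The first term decreases, and the second increases on $[0,1/2]$. So the maximum is at $p_*$. Finally, $1-2^{-N}\le N(1-p_*)^N\le1$ gives the asymptotics. ∎

**Remark 1.** Taking $V=\{0\}$ shows that $\kappa\le1/N$ for every link law. Independent failures come within a factor $1-2^{-N}$ of this bound.

**Example.** Take scalar residual plants with squared pole $4/3$, so that $\theta=1/4$.

| $N$ | Values of $p$ with finite cost |
|---|---|
| 1 | $p<0.75$ |
| 2 | $0.146\ldots<p<0.707\ldots$ |
| 3 | $0.211\ldots<p<0.629\ldots$ |
| $\ge4$ | none |

The benefit of failures does not depend on the plants being exactly identical.

**Corollary 2.** In Theorem 1, let $N\ge2$, $Q\succ0$ and $\kappa>\theta$. Take any sequence of plant matrices converging to the given ones. Along this sequence, $J^*$ is eventually bounded under the given link law, whereas $J^*\to\infty$ with perfect links.

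*Proof.* See the end of Appendix D.

## VI. Extension to Non-Identical Plants

In this section the remote input is scalar, so $\theta_n$ is given by (4).

### A. A Condition in Terms of the Individual Thresholds

Label the plants so that $\theta_1\le\dots\le\theta_N$. For a subspace $V$, let
$$I(V)=\{n:\ e_n\notin V+\operatorname{span}(e_1,\dots,e_{n-1})\}.$$
This set has $\operatorname{codim}V$ elements. Consider the condition
$$\mathbb P(\Gamma\notin V)>\sum_{n\in I(V)}\theta_n\qquad\text{for every proper subspace }V. \tag{11}$$
Let $\chi_n$ be the characteristic polynomial of $A_n$.

**Theorem 2.** Suppose Assumption 1 holds and the remote input is scalar.

1. If (11) holds, then $J^*<\infty$. In particular, $\kappa>\max_n\theta_n$ suffices.
2. If $\chi_n$ divides $\chi_{n+1}$ for every $n<N$, then $J^*<\infty$ if and only if (11) holds.
3. Fix the link law and $0\le\theta_1\le\dots\le\theta_N<1$. Every such DNCS with these critical probabilities has finite optimal cost if and only if (11) holds.

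*Proof.* See Appendix F.

Thus identical plants are the hardest case among plants with a given critical probability. Condition (11) is not necessary in general, since plants with disjoint spectra are stabilizable over perfect links.

### B. Many Weakly Unstable Plants

Let the links be independent with failure probability $p\in(0,1)$, and put $q=1-p$. Suppose all eigenvalues of $A_r$ lie strictly outside the unit circle. Define
$$\mu_n=|\det A_n|^2-1,\qquad \mathbf B=\operatorname{diag}(B_1,\dots,B_N).$$
For $\alpha\ge1$, let $M_\alpha=pqI+\alpha q^2\mathbf 1\mathbf 1^\top$. Let $Y_\alpha\succ0$ solve the Lyapunov equation
$$A_rYA_r^\top-Y=\mathbf BM_\alpha\mathbf B^\top,$$
and put $G_\alpha=\mathbf B^\top Y_\alpha^{-1}\mathbf B$. Choose any $\alpha\ge1$ that solves the first equation below, and define the *load* $\beta$ by the second:
$$\frac1\alpha+q^2\,\mathbf 1^\top G_\alpha\mathbf 1=1,\qquad \beta=\operatorname{tr}(M_1G_\alpha). \tag{12}$$
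Appendix G shows that such an $\alpha$ exists.

**Theorem 3.** Fix $p\in(0,1)$, $0<c_1\le c_2$ and $\delta>0$. There is $N_0=N_0(p,c_1,c_2,\delta)$ such that the following holds for $N\ge N_0$. Consider any DNCS as in this subsection that satisfies Assumption 1 and $c_1/N\le\mu_n\le c_2/N$ for all $n$.

1. If $\beta\le1-\delta$, then $J^*<\infty$. If $\beta\ge1+\delta$, then $J^*=\infty$.
2. If $\sum_n\mu_n\le1-\delta$, then $J^*<\infty$. If $\sum_n\mu_n\ge(1+\delta)/p$, then $J^*=\infty$.

*Proof.* See Appendix G.

With perfect links, one input can stabilize any number of plants with disjoint spectra. In the regime of Theorem 3, it can support a total instability of at most about $1/p$, however the spectra are placed.

## VII. Discussion

### A. The Role of the Link Patterns

It was observed in [1] that the remote controller's information switches among $2^N$ patterns, although $N+1$ modes suffice for the analysis. Once the links also gate the shared input, the patterns themselves matter. They are the directions in which the remote controller can push the plants, and $\kappa$ measures how evenly these directions are spread.

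It is essential that $C^0$ sees the pattern before acting. Suppose $U^0_t$ were chosen without knowledge of $\Gamma_t$, and take two identical plants with $p_1=p_2$. The input to their difference would have zero conditional mean, so it could not reduce the second moment.

### B. Limitations

For a fixed number of plants with unrelated spectra, our explicit condition is only sufficient. Theorems 2 and 3 require a scalar remote input, and we do not treat links with memory. The thresholds do not need the downlink, but the strategy (7) uses it.

## VIII. Conclusion

We studied a DNCS whose links carry both the plant states and a shared remote input. For identical plants, the optimal cost is finite exactly when the effective arrival probability $\kappa$ exceeds the critical probability of one plant. Links can therefore be too reliable as well as too unreliable. For a scalar remote input, we extended the exact condition to nested spectra, and obtained an asymptotic threshold for many weakly unstable plants.

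## Appendix A: Proof of Lemma 1

By (3), $\mathcal F$ is monotone and positively homogeneous. Suppose $P\succ0$, $\mathcal F(P)\prec P$, and $P'$ is an obstruction. Scale $P'$ so that $P'\preceq P$ and $|x|_{P'}=|x|_P$ for some $x\ne0$. Then
$$|x|^2_{P'}\le|x|^2_{\mathcal F(P')}\le|x|^2_{\mathcal F(P)}<|x|^2_P,$$
a contradiction.

Conversely, the sequence $Y_0=0$, $Y_{k+1}=I+\mathcal F(Y_k)$ is nondecreasing. Suppose it is bounded, with limit $Y\succeq I$. For each $\epsilon\in(0,1)$ we eventually have $Y_k\succeq(1-\epsilon)Y$, so $Y\succeq I+(1-\epsilon)\mathcal F(Y)$. Letting $\epsilon\to0$ shows that the pair is SS.

Suppose it is unbounded, and let $P$ be a limit point of $Y_k/\|Y_k\|$. For every $x$ and every function $u(B)$,
$$|x|^2_{Y_k}\le|x|^2_{Y_{k+1}}\le|x|^2+\mathbb E|Ax+Bu(B)|^2_{Y_k}.$$
Divide by $\|Y_k\|$, pass to the limit, and minimize over $u$. This gives $P\preceq\mathcal F(P)$. ∎

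## Appendix B: Proof of Lemma 2

Rescale the weights and $k$ together so that $\sum_lw_l\le1$ and $k<1$. Apply Lemma 1 to $A=(1-k)^{-1/2}I$, with $B=D_l$ with probability $w_l$ and $B=0$ otherwise. It shows that either $\Pi(S)\succ kS$ for some $S\succ0$, or $\Pi(S)\preceq kS$ for some nonzero $S\succeq0$.

In the second case, write $S=F^\top F$ with $F$ of full row rank. By (1), $\sum_lw_l\operatorname{Proj}(FD_l)\preceq kI$. Taking traces shows that $\ker F$ is deficient. This proves part 1.

For part 2, let $V$ be deficient with codimension $r$, and let $F$ be an $r\times N$ matrix with kernel $V$. Apply the same alternative to the matrices $FD_l$, with corresponding operator $\tilde\Pi$. For every $\tilde S\succ0$,
$$\operatorname{tr}\big(\tilde S^{-1}\tilde\Pi(\tilde S)\big)=\sum_lw_l\operatorname{rank}(FD_l)\le kr,$$
so the first case is impossible. Hence $\tilde\Pi(\tilde S)\preceq k\tilde S$ for some nonzero $\tilde S\succeq0$. Take $S=F^\top\tilde SF$. ∎

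## Appendix C: Proof of Lemma 3

We adapt the conditional independence and completion of squares arguments of [2], [3]. Fix $g$ with $J_T(g)<\infty$. All states and inputs below are then square integrable.

The variables $X^n_t$ and $U^n_t$ are functions of $H^0_t$ and $W^n_{0:t-1}$. The $N$ noise histories are conditionally independent given $H^0_t$, by induction on $t$. Indeed, appending $W^n_t$ to each history and conditioning on $\Gamma_{t+1}$ preserve independence. Each $Z^n_{t+1}$ is then a function of the $n$th history alone, so conditioning on these variables preserves it too.

Let $\bar X_t=\mathbb E[X_t|H^0_{t-1}]$, $\hat X_t=\mathbb E[X_t|H^0_t]$ and $\hat U_t=\mathbb E[U_t|H^0_t]$. Put $\tilde X_t=X_t-\hat X_t$, $\tilde U_t=U_t-\hat U_t$ and $E_t=X_t-\bar X_t$. Then
$$\hat X^n_t=\bar X^n_t+\Gamma^n_tE^n_t,\qquad \tilde X_t^n=(1-\Gamma^n_t)E^n_t,$$
$$\bar X_{t+1}=A\hat X_t+B(\Gamma_t)\hat U_t,\qquad E^n_{t+1}=A^{nn}\tilde X^n_t+B^{nn}\tilde U^n_t+W^n_t.$$
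Define $v_t(P,\Lambda)=\mathbb E\big[|\bar X_t|_P^2+\sum_n|E^n_t|^2_{\Lambda^n}\big]$. By conditional independence,
$$\begin{aligned}\mathbb Ec_t+v_{t+1}(P,\Lambda)={}&\sum_n\operatorname{tr}\Lambda^n+\mathbb E\big[|\hat X_t|_Q^2+|\hat U_t|_R^2+|A\hat X_t+B(\Gamma_t)\hat U_t|_P^2\big]\\&+\sum_n\mathbb E\big[|\tilde X^n_t|^2_{Q^{nn}}+|\tilde U^n_t|^2_{R^{nn}}+|A^{nn}\tilde X^n_t+B^{nn}\tilde U^n_t|^2_{\Lambda^n}\big].\end{aligned}$$
Minimize each bracket pointwise, and use the independence of $\Gamma_t$ from $(\bar X_t,E_t)$. This gives
$$\mathbb Ec_t+v_{t+1}(P,\Lambda)\ge\sum_n\operatorname{tr}\Lambda^n+v_t(P^+,\Lambda^+), \tag{13}$$
where $(P^+,\Lambda^+)$ is the image of $(P,\Lambda)$ under (5)–(6). Equality holds for inputs of the form (7) with gains computed from $(P,\Lambda)$.

Sum (13) with $(P,\Lambda)=(P_{T-t},\Lambda_{T-t})$, and use $v_0=0$. This proves the finite horizon formula, and hence $J^*\ge\sup_k\sum_n\operatorname{tr}\Lambda^n_k$. If the recursions are bounded, sum the equality case at $(P_*,\Lambda_*)$. Under (7) we get $J_T\le(T+1)\sum_n\operatorname{tr}\Lambda^n_*$, so (7) is optimal.

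Under detectability, choose $L$ with $A+LQ^{1/2}$ stable, and write
$$X_{t+1}=(A+LQ^{1/2})X_t-LQ^{1/2}X_t+B(\Gamma_t)U_t+W_t.$$
It follows that, for a constant $C$ independent of $g$ and $T$,
$$\sum_{t=0}^T\mathbb E|X_t|^2\le C\big(J_T(g)+T+1\big). \tag{14}$$
Under (7), $(X_t,\bar X_t)$ starts at zero and obeys a linear recursion with i.i.d. coefficients and independent zero-mean noise of constant covariance. Its second moment matrix is therefore nondecreasing. By (14), $\mathbb E|X_t|^2$ is bounded. ∎

## Appendix D: Proofs of Lemma 4 and Corollary 2

**Reduction.** Choose $L^n$ such that $A_L^n=A^{nn}+B^{nn}L^n$ is stable on its invariant subspace $\mathcal S^n$. Put $A_L=\operatorname{diag}(A^n_L)$.

An obstruction for $(A_r,B_r(\Gamma))$ pulls back to one for $(A,B(\Gamma))$. Conversely, an obstruction $P$ for $(A,B(\Gamma))$ satisfies $P\preceq A_L^\top PA_L$. Iterating shows that $P$ vanishes on $\bigoplus_n\mathcal S^n$, so it descends to an obstruction for the residual pair. By Lemma 1, (c) holds if and only if $(A,B(\Gamma))$ is SS.

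**(c) implies (b).** There are $P\succ0$, $\eta<1$ and gains $L(\gamma)$ with
$$\mathbb E\big[(A+B(\Gamma)L(\Gamma))^\top P(A+B(\Gamma)L(\Gamma))\big]\preceq\eta P.$$
Using these gains in the minimization that defines $\Omega$ gives $P_k\preceq cP$ by induction, for large $c$.

Next, $p_n\rho(A_n)^2<1$. Otherwise, take a left eigenvector $v^*$ of $A_n$ for an eigenvalue of largest modulus. Plant $n$ receives no remote input with probability $p_n$, so the form $|v^*x^n|^2$ would be an obstruction.

Hence $\sqrt{p_n}A^n_L$ is stable. Since $\Lambda^n_{k+1}\preceq c'I+p_n(A_L^n)^\top\Lambda^n_kA_L^n$ for some constant $c'$, the sequence $\Lambda^n_k$ is bounded.

**(b) implies (a).** This is Lemma 3.

**(a) implies (c).** Let $P$ be an obstruction for $(A,B(\Gamma))$. The link state $\Gamma_t$ is independent of $X_t$. So, even with centralized information, any $g$ with $J_T(g)<\infty$ satisfies
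$$\mathbb E|X_{t+1}|_P^2\ge\mathbb E|X_t|^2_{\mathcal F(P)}+\operatorname{tr}P\ge\mathbb E|X_t|_P^2+\operatorname{tr}P\qquad(t\le T).$$
By (14), $\min_gJ_T(g)$ grows at least quadratically in $T$. Thus $J^*=\infty$, and $\sum_n\operatorname{tr}\Lambda^n_k\to\infty$.

**No downlink.** Suppose (c) holds, and let $U^n_t=L^nX^n_t$. The result is a DNCS with matrix $A_L$, no local inputs, and the same residual plants. Apply the implications above to it with identity cost matrices. They give a remote strategy for which the time average of $\mathbb E[|X_t|^2+|U^0_t|^2]$ is finite. The original cost is then finite as well. ∎

**Proof of Corollary 2.** The gains used to prove (b) give the same kind of bounds uniformly in a neighborhood of the given matrices. So $J^*$ is bounded in that neighborhood.

With perfect links, $V=\operatorname{span}(\mathbf 1)$ gives $\kappa=0$. Hence $\sum_n\operatorname{tr}\Lambda^n_k\to\infty$ for the given matrices. For each $k$, this sum is continuous in the matrices and is a lower bound on $J^*$. ∎

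## Appendix E: Proof of Lemma 6

The terms in (9) come from $V=\{0\}$ and from
$$V=\{x:\ x_1=\dots=x_i=0,\ \ x_{N-j+1}=\dots=x_N\}.$$
We show that no other proper subspace $V\ne\{0\}$ does better. The argument refines Odlyzko's conditioning bound [17]. Put $m_n=\max(p_n,1-p_n)$ and
$$a(E)=\prod_{n\in E}m_n+\prod_{n\in E}(1-m_n).$$

**Step 1: Splitting the coordinates.** Let $E_0$ be the set of coordinates that vanish on $V$. We claim that the other coordinates split into nonempty sets $E_1,\dots,E_{\dim V}$ with
$$\mathbb P(\Gamma\in V)\le\prod_{n\in E_0}p_n\prod_{l\ge1}a(E_l).$$
Discard $E_0$, and take a nonzero $v\in V$ with minimal support $E_1$. Every vector of $V$ supported in $E_1$ is a multiple of $v$. So the projection of $V$ onto the remaining coordinates has dimension $\dim V-1$, and no coordinate vanishes on it.

Given the coordinates outside $E_1$, the event $\Gamma\in V$ confines $\Gamma^{E_1}$ to a line in the direction $v$. Such a line contains at most two binary vectors, and two such vectors are complementary. The probabilities of two complementary vectors have product $\prod_{E_1}m_n(1-m_n)$, and each is at most $\prod_{E_1}m_n$. Their sum is therefore at most $a(E_1)$. The claim follows by induction on $\dim V$.

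**Step 2: Merging the sets.** Take two of these sets, $E$ and $E'$. Let $s$ minimize $m_s$ over their union, say $s\in E'$, and put $E''=E'\setminus\{s\}$. Then
$$a(E\cup E'')-a(E)a(E')=\Big(\prod_{E''}m_n-\prod_{E''}(1-m_n)\Big)\Big((1-m_s)\prod_Em_n-m_s\prod_E(1-m_n)\Big).$$
Both factors are nonnegative. Repeated merging leaves one set $J$, disjoint from $E_0$, with
$$|E_0|+|J|=\operatorname{codim}V+1,\qquad \mathbb P(\Gamma\in V)\le a(J)\prod_{E_0}p_n.$$

**Step 3: Sorting.** Let $J_1=\{n\in J:p_n<1/2\}$. If this set is empty, let $J_1$ consist of any one element of $J$. Then $a(J)\le a(J_1)\prod_{J\setminus J_1}p_n$.

Put $j=|J_1|$ and $i=|E_0|+|J\setminus J_1|$. Since $a(\cdot)$ is nondecreasing in each $m_n$, we have $a(J_1)\le a_j$. Thus $\mathbb P(\Gamma\in V)\le p_1\cdots p_i\,a_j$ with $i+j-1=\operatorname{codim}V$. This proves (9).

**Equal probabilities.** Put $q=1-p$ and $r=i+j-1$. The quantity $p^i(p^j+q^j)$ is at most $p^r$ if $p\ge1/2$, and at most $p^{r+1}+q^{r+1}$ if $p\le1/2$. Both $(1-p^r)/r$ and
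$$\frac{1-p^{r+1}-q^{r+1}}r=p\,\frac{1-p^r}r+q\,\frac{1-q^r}r$$
are nonincreasing in $r$. This gives (10). ∎

## Appendix F: Proof of Theorem 2

By Lemmas 1 and 4, it suffices to decide whether the residual pair has an obstruction. Any obstruction satisfies $P\preceq A_r^\top PA_r$. Since $A_r$ is invertible, $\ker P$ is therefore $A_r$-invariant.

### Part 1

Let $P$ be an obstruction. Let $\mathcal H$ be the quotient by $\ker P$, with the inner product given by $P$, and let $\bar A$ be the induced map. Let $b_n\in\mathcal H$ be the image of the input vector of plant $n$, and put
$$V=\Big\{v\in\mathbb R^N:\sum_nv_nb_n=0\Big\}.$$
By reachability, the $b_n$ generate $\mathcal H$ under $\bar A$, so $V$ is proper. Write $I(V)=\{i_1<\dots<i_r\}$. Then $b_{i_1},\dots,b_{i_r}$ is a basis of $\mathcal L=\operatorname{span}(b_1,\dots,b_N)$.

Let $\Sigma=\mathbb E\operatorname{Proj}(\sum_n\Gamma^nb_n)$. Its range lies in $\mathcal L$, and $\operatorname{tr}\Sigma=\mathbb P(\Gamma\notin V)$. The obstruction inequality reads
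$$|x|^2\le\langle\bar Ax,(I-\Sigma)\bar Ax\rangle,\qquad x\in\mathcal H. \tag{15}$$
Let $\sigma_1\ge\dots\ge\sigma_r\ge0$ be the eigenvalues of $I-\Sigma$ on $\mathcal L$.

Let $\mathcal H_k$ be the $\bar A$-invariant subspace generated by $b_{i_1},\dots,b_{i_k}$. It is a quotient of the direct sum of these $k$ residual plants, whose eigenvalues all have modulus at least one. Hence
$$\big|\det\bar A|_{\mathcal H_k}\big|^{-2}\ge\prod_{l\le k}(1-\theta_{i_l}).$$
Let $C_k$ be the compression of $I-\Sigma$ to $\mathcal H_k$. Restricting (15) to $\mathcal H_k$ gives $\det C_k\ge|\det\bar A|_{\mathcal H_k}|^{-2}$.

Since $0\preceq C_k\preceq I$, its determinant is at most that of its compression to $\operatorname{span}(b_{i_1},\dots,b_{i_k})$. By Cauchy interlacing, the latter is at most $\sigma_1\cdots\sigma_k$. Therefore
$$\prod_{l\le k}(1-\theta_{i_l})\le\prod_{l\le k}\sigma_l,\qquad k=1,\dots,r.$$
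Both sequences are nonincreasing, and weak log-majorization implies weak majorization [18, Ch. II]. So
$$\sum_{l\le r}(1-\theta_{i_l})\le\sum_{l\le r}\sigma_l=r-\mathbb P(\Gamma\notin V),$$
and $V$ violates (11).

### Part 2

Suppose $V$ violates (11). We construct an obstruction.

Let $D_j=[e_1,\dots,e_j]$, $r_j=\dim((\operatorname{range}D_j+V)/V)$ and $r_0=0$. Summation by parts gives
$$\sum_{n\in I(V)}\theta_n=\sum_j\theta_j(r_j-r_{j-1})=\theta_Nr_N-\sum_{j<N}(\theta_{j+1}-\theta_j)r_j.$$
So $V$ is deficient, with $k=\theta_N$, for the following family: the values of $\Gamma$ weighted by their probabilities, together with the matrices $D_j$, $j<N$, weighted by $\theta_{j+1}-\theta_j$. Lemma 2 gives a nonzero $S\succeq0$ with
$$\mathbb E\,\Pi_\Gamma(S)+\sum_{j<N}(\theta_{j+1}-\theta_j)\Pi_{D_j}(S)\preceq\theta_NS.$$
Take a Cholesky factorization $S=F^\top F$ with zero rows deleted. The rows of $F$ are indexed by a nonempty set $I$, and row $i$ has its first nonzero entry in column $i$. Then $\operatorname{Proj}(FD_j)$ is the coordinate projector onto $\{i\in I:i\le j\}$. By (1),
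$$\mathbb E\operatorname{Proj}(F\Gamma)\preceq\operatorname{diag}(\theta_i)_{i\in I}. \tag{16}$$

Plant $i$ alone is not SS at arrival probability $\theta_i$, so $\mathcal F^i_{\theta_i}$ has an obstruction $P_i$. Its kernel is invariant and is not the whole space, so it does not contain $B_i$. Normalize $P_i$ so that $B_i^\top P_iB_i=1$.

A reachable single-input pair is isomorphic to $\mathbb R[z]/(\chi_n)$ with multiplication by $z$ and input vector $1$. For $i\le n$, divisibility therefore gives maps $\pi_{in}$ with $\pi_{in}A_n=A_i\pi_{in}$, $\pi_{in}B_n=B_i$ and $\pi_{ii}=I$. Define
$$y_i=\sum_{n\ge i}F_{in}\pi_{in}x^n,\qquad |x|_P^2=\sum_{i\in I}|y_i|^2_{P_i}.$$
Then $P\ne0$, as can be seen from states supported on the plant $\min I$. Under the input $u$, the vector $y_i$ moves to $A_iy_i+(F\Gamma)_iB_iu$. Put $h_i=B_i^\top P_iA_iy_i$. By (16),
$$|x|^2_{\mathcal F(P)}=\sum_i|A_iy_i|^2_{P_i}-h^\top\mathbb E[\operatorname{Proj}(F\Gamma)]h\ge\sum_i\big(|A_iy_i|^2_{P_i}-\theta_ih_i^2\big)\ge|x|_P^2.$$
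So $P$ is an obstruction.

### Part 3

Sufficiency is part 1. For necessity, put $\theta_0=0$ and
$$\chi_n(z)=\prod_{l\le n}\Big(z-\sqrt{\tfrac{1-\theta_{l-1}}{1-\theta_l}}\Big).$$
Take reachable plants with these characteristic polynomials, no local inputs, and $Q=I$. They have the prescribed critical probabilities, and part 2 applies. ∎

## Appendix G: Proof of Theorem 3

All constants and error terms depend only on $p,c_1,c_2$, and matrix errors are in operator norm.

**Step 1: Bounds on $G_\alpha$.** Taking determinants in the Lyapunov equation gives
$$\det(I+M_\alpha G_\alpha)=\prod_n(1+\mu_n)\le e^{c_2}.$$
Hence $g_\alpha:=q^2\mathbf 1^\top G_\alpha\mathbf 1$ satisfies $\alpha g_\alpha\le\operatorname{tr}(M_\alpha G_\alpha)\le e^{c_2}-1$. By continuity, the equation $\alpha=1+\alpha g_\alpha$ has a solution, and every solution lies in $[1,e^{c_2}]$. Fix one, and write $Y$, $G$, $g$ for the corresponding quantities.

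If $M_\alpha$ is replaced by $I$, the Lyapunov equation decouples, and the determinant identity for each plant gives $\operatorname{diag}(\mu_n)$ in place of $G$. The solution is linear and monotone in $M_\alpha$, and $pqI\preceq M_\alpha\preceq\alpha NI$. Therefore
$$\frac{c_1}{\alpha N^2}I\preceq G\preceq\frac{c_2}{pqN}I. \tag{17}$$
Also $[Y^{-1}]_{n,n}\succeq([Y]_{n,n})^{-1}$, so
$$G_{nn}\ge\frac{\mu_n}{pq+\alpha q^2}\ge\frac{\mu_n}{\alpha q}. \tag{18}$$
Thus $\beta=\mathbb E[\Gamma^\top G\Gamma]=pq\operatorname{tr}G+g$ lies in $[pc_1e^{-c_2},e^{c_2}]$.

**Step 2: A comparison.** Put $P=Y^{-1}$ and
$$H=(M_\alpha^{-1}+G)^{-1},\qquad\Phi=\mathbb E\Big[\frac{\Gamma\Gamma^\top}{\Gamma^\top G\Gamma};\ \Gamma\ne0\Big].$$
The matrix inversion lemma gives
$$\mathcal F(P)=A_r^\top\big(Y+\mathbf BM_\alpha\mathbf B^\top\big)^{-1}A_r+A_r^\top P\mathbf B(H-\Phi)\mathbf B^\top PA_r. \tag{19}$$
The first term equals $P$ by the Lyapunov equation. So if $\Phi\preceq H$, then $P$ is an obstruction.

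Suppose $\Phi\succ H$. Let $D$ solve $A_rDA_r^\top-D=I$, and replace $Y$ by $Y-\epsilon D$, redefining $P,G,H,\Phi$ accordingly. Identity (19) still holds. For small $\epsilon>0$ we still have $Y\succ0$ and $\Phi\succ H$. Now $Y+\mathbf BM_\alpha\mathbf B^\top=A_rYA_r^\top+\epsilon I$, so the first term in (19) is strictly below $P$. The pair is therefore SS.

**Step 3: Estimating $H$.** Let $e=\mathbf 1/\sqrt N$. Then
$$M_1^{1/2}M_\alpha^{-1}M_1^{1/2}=I+(\alpha^{-1}-1)ee^\top+O(N^{-1}).$$
Since $M_1^{1/2}=q\sqrt N\,ee^\top+O(1)$ and $\|G\|=O(N^{-1})$,
$$M_1^{1/2}GM_1^{1/2}=g\,ee^\top+O(N^{-1/2}).$$
By (12), the sum of these two matrices is $I+o(1)$. Hence
$$(1-o(1))M_1\preceq H\preceq(1+o(1))M_1.$$

**Step 4: Estimating $\Phi$.** We use Talagrand's inequality [19, Cor. 4.10]. If $f$ is convex and $\ell$-Lipschitz, and $\Gamma$ has independent coordinates in $[0,1]$, then $f(\Gamma)$ differs from its median by at least $s$ with probability at most $4e^{-s^2/(4\ell^2)}$.

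Apply it to $f(\Gamma)=|\Gamma|_G$, for which $\ell=O(N^{-1/2})$ by (17). Integrating the tail bound shows that the median is $\sqrt\beta+O(N^{-1/2})$. So $\Gamma^\top G\Gamma=\beta+O(N^{-1/4})$ outside an event of probability at most $4e^{-c\sqrt N}$.

By (17), both $\Gamma\Gamma^\top$ and $\Gamma\Gamma^\top/(\Gamma^\top G\Gamma)$ have norm $O(N^2)$. The exceptional event therefore contributes $o(1)$ to their expectations. Since $\mathbb E\,\Gamma\Gamma^\top=M_1\succeq pqI$,
$$(1-o(1))\,M_1/\beta\preceq\Phi\preceq(1+o(1))\,M_1/\beta.$$
Steps 2–4 and Lemma 4 prove part 1.

**Step 5: Part 2.** By (12) and (18),
$$\beta-1=pq\operatorname{tr}G-\frac1\alpha\ge\frac{p\sum_n\mu_n-1}{\alpha}.$$
If $\sum_n\mu_n\ge(1+\delta)/p$, then $\beta\ge1+\delta e^{-c_2}$, and part 1 gives $J^*=\infty$ for large $N$.

Suppose instead that $\sum_n\mu_n\le1-\delta$. We check (11). On a subspace $V$ of codimension $r$, some $r$ coordinates are determined by the others. Hence $\mathbb P(\Gamma\notin V)\ge1-m^r$, where $m=\max(p,q)$. Since $\theta_n\le\mu_n$,
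$$\sum_{n\in I(V)}\theta_n\le\min\{rc_2/N,\ 1-\delta\}.$$
Choose $r_0$ with $m^{r_0}<\delta$. Then (11) holds for $r\ge r_0$, and it holds for $r<r_0$ once $N>r_0c_2/(1-m)$. Theorem 2 gives $J^*<\infty$. ∎
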